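# Optimal Evaluation Complexity of Feasible Methods for Semi-Infinite Programs with Convex Lower Levels of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Stein and Winterfeld (J. Optim. Theory Appl. 146:419–443, 2010) keeps its iterates feasible for semi-infinite programs with convex lower levels, but comes without a bound on its work. We study the number of evaluations that a feasible method needs when the index dimension $m$ is fixed and a strictly feasible starting point is known. For a fixed index set, bounded slacks, an objective bounded below, and Lipschitz $p$th derivatives in the decision variable, we reach a Fritz John point with gradient error $\varepsilon$ and complementarity error $\delta$ in $O(\varepsilon^{-(p+1)/p}+\delta^{-1})$ evaluations. No derivative in the index, upper level convexity or nondegeneracy is needed. The constant is independent of the number of decision variables, but grows like $m^{O(m)}$. Both terms are necessary, even for randomized methods, if $p\ge2$, $m\ge4$ and there are at least two constraints. For moving index sets with a uniform Slater condition and bounded derivatives, we obtain the optimal bound $O(\varepsilon^{-(p+1)/p})$ for Fritz John conditions in which lower level feasibility holds on average. This bound also holds for the classical conditions if $p=1$, if $p=2$ and the data have bounded fourth derivatives, or if the gradients in the decision variable are affine in the index.

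**Keywords** Semi-infinite programming · Feasible directions · Evaluation complexity · Lower bounds · Adaptive discretization

## 1 Introduction

We are concerned with the work needed to compute a feasible, nearly stationary point of

$$\text{(GSIP)}\qquad \min\ f(x),\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_i(x,y)\le0\ \text{ for all } y\in Y(x),\ i\in I\},$$
$$Y(x)=\{y\in B\mid v_l(x,y)\le0,\ l=1,\dots,s\},$$

$I=\{1,\dots,r\}$ and $B\subset\mathbb R^m$. For $s=0$ the index set is $B$, and the problem is a standard semi-infinite program (SIP). In design centering and cutting problems the index $y$ is a point of the plane or of space, so that $m$ is small while $n$ and $r$ may be large [1, 2]. Accordingly, we regard $m$ as fixed.

Our standing assumption is the following.

**Assumption 1** The set $B$ is compact and convex with nonempty interior, and all defining functions are continuous. For each $x$, the functions $g_i(x,\cdot)$ are concave and the functions $v_l(x,\cdot)$ are convex on $B$.

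No convexity in $x$ is assumed. With $\varphi_i(x)=\sup_{y\in Y(x)}g_i(x,y)$, a point is feasible exactly when $\varphi_i(x)\le0$ for all $i$. It is a *Slater point* if all these inequalities are strict.

Stein and Still [3] smooth the lower level problems with a logarithmic barrier. Stein and Winterfeld [1] add the known duality gap to the smoothed constraints, and so make the iterates feasible. Neither paper bounds the total work. One obstacle is that, near degenerate lower level solutions, the curvature of the smoothed constraints can grow without bound as the smoothing is removed. Feasible methods for nonconvex lower levels are given in [4, 5]. Rates for uniform and adaptive discretization are found in [6, 7]. Uniform meshes make the exponent of the work depend on $m$, and the fast local rate in [7] rests on nondegeneracy.

For unconstrained problems with Lipschitz $p$th derivatives, $\Theta(\varepsilon^{-(p+1)/p})$ evaluations are needed to make the gradient smaller than $\varepsilon$ [8, 9]. Higher order methods for finitely many constraints appear in [10, 11], and Hinder and Ye [12] find feasible approximate Fritz John points with $O(\varepsilon^{-7/4})$ trust region steps. For infinitely many nonconvex constraints, the bounds known to us concern first order methods and have exponents larger than two. They either treat $\varphi_i$ as a given weakly convex function [13] or use Łojasiewicz-type conditions [14, 15]. Recent optimal bounds for nonconvex–concave minimax problems [16, 17] concern a different regime, where the dimension of $y$ is unrestricted.

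This article has three results.

1. For SIP with a known Slater point and the bounds of Assumption 2 below, a feasible method reaches gradient error $\varepsilon$ and complementarity error $\delta$ in $O(\varepsilon^{-(p+1)/p}+\delta^{-1})$ evaluations (Theorem 4.1). Every evaluation at every index is counted. In particular, second derivatives give $O(\varepsilon^{-3/2})$ for $\delta=\varepsilon$, as in the unconstrained case.
2. When $n$ is unrestricted, the first term is necessary by [9]. We prove that the second is necessary for $p\ge2$, $m\ge4$ and $r\ge2$ (Theorem 5.1). In this range the order of the complexity is therefore known in both tolerances.
3. For GSIP under Assumption 3 below, the optimal order $\varepsilon^{-(p+1)/p}$ holds for averaged Fritz John conditions. It holds for the classical conditions in the three cases named in the abstract (Theorem 6.1).

The constants grow like $m^{O(m)}$, so these are results on worst-case complexity and not a practical proposal.

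The main idea is that a bounded number of indices certifies feasibility for all indices, as long as a certain determinant does not collapse. When the determinant drops, the indices are replaced. Such drops cannot be frequent, because the same determinant is bounded below and can grow only by a constant factor between replacements.

Several ingredients are borrowed. The search directions are those of Topkis and Veinott [18]. Our frames are barycentric spanners [19], and the logarithm of the determinant is a coarse version of the universal barrier [20]. Grids adapted to a convex body are also used in polytope approximation [21] and bandit optimization [22]. Moving index sets are removed by lower level duality, as in [23, 24]. The lower bound adapts the hidden random walks of Aaronson [25] and Zhang [26].

Section 2 fixes the notions of stationarity and cost. Section 3 proves the finite feasibility certificate, on which the method of Sect. 4 is built. Section 5 contains the lower bounds, Sect. 6 treats moving index sets, and Sect. 7 lists what remains open.

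## 2 Approximate Fritz John Points and Their Cost

This section recalls the mechanism behind [1] and describes our setting. Let

$$\mathcal L_i(x,y,\gamma)=g_i(x,y)-\gamma^Tv(x,y)$$

be the lower level Lagrangian. For each $\gamma\ge0$, weak duality gives

$$\varphi_i(x)\le\max_{y\in B}\mathcal L_i(x,y,\gamma).\tag{1}$$

In [1], $\gamma$ is taken from the central path with barrier parameter $\tau^2$. The right-hand side of (1) then exceeds the value of $g_i$ at the central point by $s\tau^2$. Feasibility is exact, and the price is that indices are only approximately active. Below, the tolerance $\delta$ plays the part of $s\tau^2$.

Until Sect. 6 we let $s=0$, and we call $\sigma_i=-g_i$ the *slack*. Norms without a subscript are Euclidean norms or the induced operator norms.

**Definition 2.1** A point $x\in M$ is an *$(\varepsilon,\delta)$-Fritz John point* of SIP if there are finitely many $y^{ij}\in B$ and weights $\lambda_0,\lambda_{ij}\ge0$ with sum one such that

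$$\Big\|\lambda_0\nabla f(x)+\sum_{i,j}\lambda_{ij}\nabla_xg_i(x,y^{ij})\Big\|\le\varepsilon,\qquad \sum_{i,j}\lambda_{ij}\sigma_i(x,y^{ij})\le\delta.\tag{2}$$

For $\varepsilon=\delta=0$ this is the usual Fritz John condition. No violation of any constraint is allowed.

Fix an integer $p\ge1$. One *evaluation* returns the derivatives of orders $0,\dots,p$ with respect to $x$, either of $f$ at one point $x$ or of one $g_i$ at one pair $(x,y)$. The set $B$ is known. We use a membership test for $B$ and the vertices of a largest simplex in $B$.

For a starting point $x^0$, put $M_0=\{x\in M\mid f(x)\le f(x^0)\}$.

**Assumption 2** There are an open convex set $X\supset M_0$, a constant $L_p\ge0$ and positive constants $\Delta,\sigma_{\min},\sigma_{\max}$ with the following properties.

(i) The functions $f$ and $g_i(\cdot,y)$, $y\in B$, have $L_p$-Lipschitz $p$th derivatives on $X$.

(ii) We have $f(x^0)-f\le\Delta$ on $M_0$, and $\sigma_i\le\sigma_{\max}$ on $M_0\times B$.

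(iii) We have $\sigma_i(x^0,\cdot)\ge\sigma_{\min}$ on $B$.

The method needs to know $L_p$ and $\sigma_{\max}$. Its weights will come from the minimax identity

$$\min_{\|d\|\le1}\max_j\,(b_j^Td-c_j)=-\min_\lambda\Big(\Big\|\sum_j\lambda_jb_j\Big\|+\sum_j\lambda_jc_j\Big),\tag{3}$$

which holds for finitely many $b_j\in\mathbb R^n$ and $c_j\in\mathbb R$, with $\lambda$ ranging over the unit simplex.

## 3 A Finite Certificate of Feasibility

In this section we show how positivity of a convex function on $B$ can be read off from a number of values that depends only on $m$. Put

$$q=m+1,\qquad \eta=\frac1{16q},\qquad P=200q^3,\qquad \hat y=(1,y)\in\mathbb R^q.$$

We shall use the elementary bounds

$$(1-2\eta)^{-q}\le\tfrac87,\qquad (1+\eta)^q\le(1-\eta)^{-q}\le\tfrac{16}{15}.\tag{4}$$

For a function $\sigma$ that is positive on $N\subset B$, define

$$\Omega_N(\sigma)=\sup_{y_1,\dots,y_q\in N}\left|\det\Big(\frac{\hat y_1}{\sigma(y_1)},\dots,\frac{\hat y_q}{\sigma(y_q)}\Big)\right|,\qquad \Omega=\Omega_B.\tag{5}$$

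For convex $\sigma$, this quantity measures the size of the convex body $\{t\hat y\mid y\in B,\ 0\le t\le1/\sigma(y)\}$. It is large when the slack is small on a large set of indices.

**Definition 3.1** Let $\sigma$ be positive, continuous and convex on $B$. A *frame* of $\sigma$ is a matrix $A$ of the form appearing in (5), with $y_1,\dots,y_q\in B$, such that $|\det A|\ge\Omega(\sigma)/2$. Its *net* is

$$N(A)=\{y\in B\mid tA^{-1}\hat y\in\mathbb Z^q\cap[-P,P]^q\ \text{ for some } t>0\}.$$

A net has at most $\nu=(2P+1)^q$ elements, and it contains the points $y_1,\dots,y_q$ that define $A$.

**Theorem 3.1** Finite Certificate. *Let $A$ be a frame of $\sigma_0$ and $N=N(A)$. Let $\sigma$ be continuous and convex on $B$, with*

$$\sigma\ge(1-2\eta)\sigma_0\ \text{ on } N,\qquad \Omega_N(\sigma)\ge\tfrac15|\det A|.\tag{6}$$

*Then $\sigma>0$ on all of $B$, and $\Omega(\sigma)\le2\,\Omega_N(\sigma)$. In particular, each matrix that attains $\Omega_N(\sigma)$ is a frame of $\sigma$.*

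*Proof* On the convex cone $\mathcal C=\{tA^{-1}\hat y\mid t\ge0,\ y\in B\}$ define

$$S(tA^{-1}\hat y)=t\sigma(y),\qquad S_0(tA^{-1}\hat y)=t\sigma_0(y).$$

Both functions are positively homogeneous and, by convexity, subadditive. The unit vectors $e_j$ lie in $\mathcal C$ and satisfy $S_0(e_j)=1$. Since $A$ is a frame,

$$|\det(w_1,\dots,w_q)|\le2\prod_kS_0(w_k)\qquad\text{for } w_1,\dots,w_q\in\mathcal C.\tag{7}$$

Taking unit vectors for all columns but one gives $\|w\|_\infty\le2S_0(w)$ on $\mathcal C$.

Call $w$ a *net vector* if it is a positive multiple of $A^{-1}\hat y$ with $y\in N$. By (6), net vectors satisfy

$$S_0(w)\le\frac{S(w)}{1-2\eta},\qquad \|w\|_\infty\le3S(w).\tag{8}$$

Also by (6), there are net vectors $u_1,\dots,u_q$ with $S(u_k)=1$ whose matrix $U$ has $|\det U|\ge1/5$. Cramer's rule together with (4), (7) and (8) bounds each entry of $U^{-1}$ in modulus by $5\cdot2\cdot\frac87<12$.

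Take any nonzero $w\in\mathcal C$, scaled so that $\|w\|_\infty=P-36q^2$. Round each coordinate of $w+6q\sum_ku_k$ to a nearest integer, and call the result $w'$. The bound on $U^{-1}$ shows that

$$w'=w+\sum_k\beta_ku_k\qquad\text{with } 0\le\beta_k\le12q.\tag{9}$$

Hence $w'\in\mathcal C$ and $\|w'-w\|_\infty\le36q^2$. It follows that $P-72q^2\le\|w'\|_\infty\le P$, so $w'$ is a net vector. Subadditivity gives $S(w')\le S(w)+12q^2$. With (8) and $q\ge2$ we obtain

$$S(w)\ge\tfrac13(P-72q^2)-12q^2\ge48q^3.$$

This proves $\sigma>0$ on $B$.

By (9), $w$ is a linear combination of the net vectors $w'/S(w'),u_1,\dots,u_q$, on all of which $S=1$. The moduli of the coefficients sum to at most

$$S(w')+12q^2\le S(w)+24q^2\le\Big(1+\frac1{2q}\Big)S(w).$$

Expanding each column of a determinant in this way yields

$$\Omega(\sigma)\le\Big(1+\frac1{2q}\Big)^q\Omega_N(\sigma)\le2\,\Omega_N(\sigma).\qquad\square$$

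The new frame has the same quality as the old one, so the theorem can be applied repeatedly without loss. As a first use, we compute an initial frame.

**Corollary 3.1** *Let $\sigma$ be continuous and convex with $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$ on $B$. Given $\sigma_{\max}$, a frame of $\sigma$ can be found from at most*

$$\nu\big(3+8q\ln(16q^2\sigma_{\max}/\sigma_{\min})\big)$$

*values of $\sigma$.*

*Proof* For $c=2q\sigma_{\max}$, the function $\sigma+c$ varies by at most the factor $1+1/(2q)$. The vertices of a largest simplex in $B$ therefore define a frame of $\sigma+c$.

Given a frame $A$ of $\sigma+c$, evaluate $\sigma$ on $N=N(A)$. Put $c'=0$ if $\sigma\ge(1-2\eta)(\sigma+c)$ on $N$, and $c'=(1-2\eta)c$ otherwise. In both cases $\sigma+c'\ge(1-2\eta)(\sigma+c)$ on $N$, and $\Omega_N(\sigma+c')\ge|\det A|$. Theorem 3.1 provides a frame of $\sigma+c'$. The case $c'=0$ occurs at the latest when $c\le2\eta\sigma_{\min}$, which gives the stated count. □

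## 4 A Feasible Method for Fixed Index Sets

We now combine Theorem 3.1 with a method of feasible directions that runs on Taylor polynomials. Put

$$\ell=\frac\delta\varepsilon,\qquad a=\min\left\{\Big(\frac{\eta\varepsilon}{8L_p}\Big)^{1/p},\ \frac{\eta\ell}2\right\},\tag{10}$$

where the first entry is omitted if $L_p=0$.

The method moves along a polygonal path with speed at most one, and we call the path parameter *time*. For each $i$ it stores a base point on the path, a frame $A_i$ of the slack at that point, and the net $N_i=N(A_i)$. The *model* of constraint $i$ consists of the Taylor polynomials $\tilde g_i(\cdot,y)$ of degree $p$ at the base point, for $y\in N_i$. We write $\tilde\sigma_i=-\tilde g_i$. The model $\tilde f$ of the objective has its own base point. The *age* of a model is the time since it was built.

While the method moves in a direction $d$, it maintains the inequalities

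$$\nabla\tilde f(x)^Td\le-\frac\varepsilon4,\qquad \nabla_x\tilde g_i(x,y)^Td-\frac2\ell\,\tilde\sigma_i(x,y)\le-\frac\varepsilon4,\quad y\in N_i,\ i\in I,\tag{11}$$

$$\Omega_{N_i}(\tilde\sigma_i(x,\cdot))\ge\tfrac14|\det A_i|,\quad i\in I.\tag{12}$$

**Algorithm 1** (Feasible Method with Moving Nets)

Step 1. Set $x=x^0$. Compute frames of $\sigma_i(x^0,\cdot)$, $i\in I$, by Corollary 3.1, and build all models at $x^0$.

Step 2. Find a solution $d$ of the convex problem

$$\min_{\|d\|\le1}\ \max\Big\{\nabla\tilde f(x)^Td,\ \max_{i\in I,\ y\in N_i}\Big(\nabla_x\tilde g_i(x,y)^Td-\frac1\ell\,\tilde\sigma_i(x,y)\Big)\Big\}.$$

If its value is at least $-\varepsilon/2$, return $x$ and the weights given by (3).

Step 3. Move $x$ with velocity $d$ until, for the first time, an inequality in (11) or (12) becomes an equality or a model reaches the age $a$.

Step 4. If $\tilde f$ has age $a$, rebuild it at $x$. *Renew* each constraint $i$ whose model has age $a$ or for which (12) is an equality. That is, evaluate $\sigma_i(x,\cdot)$ on $N_i$, replace $A_i$ by a matrix attaining $\Omega_{N_i}(\sigma_i(x,\cdot))$, and build the model at $x$ on the new net. Go to Step 2.

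No lower level problem is solved, and Steps 2 and 3 need no evaluations.

**Lemma 4.1** *Let $s=0$, and let Assumptions 1 and 2 hold. Then Algorithm 1 is well defined, and each point of its path is a Slater point in $M_0$. Along the path, $f$ decreases at a rate of at least $\varepsilon/8$. Moreover, (6) holds with $\sigma=\sigma_i(x,\cdot)$ and with $\sigma_0$ the slack at the base point of constraint $i$, and*

$$(1-\eta)\tilde\sigma_i\le\sigma_i\le(1+\eta)\tilde\sigma_i\quad\text{on } N_i.\tag{13}$$

*Proof* We use induction over the moves. At the start of a move, the model slacks are positive and the value in Step 2 is below $-\varepsilon/2$, so (11) is strict. After a renewal the left-hand side of (12) is at least $|\det A_i|$. Thus Step 4 leaves (12) strict and all ages below $a$, and the move has positive duration.

Fix $i$ and $y\in N_i$, and let $\theta\le a$ be the age of the model. Since the model was built, (11) has ensured that

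$$\frac{d}{d\theta}\tilde\sigma_i\ge\frac\varepsilon4-\frac2\ell\tilde\sigma_i.$$

Integration and $2a/\ell\le\eta$ give

$$\tilde\sigma_i(x,y)\ge e^{-2\theta/\ell}\Big(\sigma_0(y)+\frac{\varepsilon\theta}4\Big)\ge(1-\eta)\Big(\sigma_0(y)+\frac{\varepsilon\theta}4\Big)>0.\tag{14}$$

Suppose that the path has so far stayed in $X$. The distance from $x$ to the base point is at most $\theta$. By Taylor's theorem and (10),

$$\|\nabla_xg_i-\nabla_x\tilde g_i\|\le\frac{\eta\varepsilon}8,\qquad |\sigma_i-\tilde\sigma_i|\le\frac{\eta\varepsilon\theta}8.\tag{15}$$

The same gradient bound holds for $f$, and with (11) it gives the rate of descent.

By (14), the second error in (15) is at most $\eta\tilde\sigma_i$, which is (13). From (13) and (14) we get $\sigma_i\ge(1-2\eta)\sigma_0$ on $N_i$. From (4), (12) and (13) we get

$$\Omega_{N_i}(\sigma_i(x,\cdot))\ge\tfrac{15}{64}|\det A_i|.$$

Hence (6) holds. Theorem 3.1 shows that $x$ is a Slater point, and that a renewal at $x$ produces a frame.

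We have shown that the path lies in $M_0$ for as long as it lies in $X$. Since $M_0$ is closed and contained in the open set $X$, the path never leaves $X$. □

**Theorem 4.1** Evaluation Bound. *Let $s=0$, let Assumptions 1 and 2 hold, and let $\varepsilon,\delta>0$. Algorithm 1 evaluates the data only at Slater points $x$. It terminates with an $(\varepsilon,\delta)$-Fritz John point after at most*

$$C_m\,r\left(1+\ln\frac{\sigma_{\max}}{\sigma_{\min}}+\frac{\Delta L_p^{1/p}}{\varepsilon^{(p+1)/p}}+\frac\Delta\delta\right)\tag{16}$$

*evaluations, where $C_m=(m+1)^{O(m)}$ depends only on $m$.*

*Proof* By Lemma 4.1, the total time is at most $8\Delta/\varepsilon$. For the objective and for each constraint, the age limit is therefore reached at most $K=8\Delta/(\varepsilon a)$ times.

Fix $i$, and let $K'$ count the renewals of this constraint at which (12) is an equality. We follow the value of $\Omega$ from one base point to the next. Write $\sigma_0$ and $\sigma$ for the slacks at two consecutive base points. At every renewal, Theorem 3.1, (4) and (6) give

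$$\Omega(\sigma)\le2\,\Omega_{N_i}(\sigma)\le\tfrac{16}7\,\Omega(\sigma_0).$$

If (12) is an equality, then (13) gives the stronger bound

$$\Omega(\sigma)\le2\cdot\tfrac{16}{15}\cdot\tfrac14|\det A_i|\le\tfrac8{15}\,\Omega(\sigma_0).$$

Initially $\Omega$ is at most $\Omega(1)\sigma_{\min}^{-q}$, and it is always at least $\Omega(1)\sigma_{\max}^{-q}$. Consequently,

$$K'\ln\tfrac{15}8\le K\ln\tfrac{16}7+q\ln\frac{\sigma_{\max}}{\sigma_{\min}},$$

and thus $K'\le2K+2q\ln(\sigma_{\max}/\sigma_{\min})$. A renewal costs at most $2\nu$ evaluations. Adding the cost of Step 1 and inserting (10) yields (16).

It remains to prove termination and (2). Only finitely many models are built, and the path is bounded. Hence the Hessians of the models in use are bounded along the path by some $H>0$. During one move, a model slack stays above half of its value at the start of that move, by the differential inequality behind (14). After time $t$ within the move, the left-hand sides of (11) are therefore less than $-\varepsilon/2+Ht$. A move that is ended by (11) thus lasts at least $\varepsilon/(4H)$. So there are only finitely many moves.

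At termination, (3) provides weights with

$$\Big\|\lambda_0\nabla\tilde f(x)+\sum_{i,j}\lambda_{ij}\nabla_x\tilde g_i(x,y^{ij})\Big\|+\frac1\ell\sum_{i,j}\lambda_{ij}\tilde\sigma_i(x,y^{ij})\le\frac\varepsilon2.$$

Now (2) follows from (13), (15) and $\ell\varepsilon=\delta$. □

The proof also bounds the work between evaluations. At most $32H\Delta/\varepsilon^2$ moves end without a model being rebuilt. Each move requires one convex problem and a search along a line for the first equality in (11) or (12). No multivariate nonconvex subproblem has to be solved.

## 5 Lower Bounds on the Number of Evaluations

This section shows that neither of the last two terms in (16) can be lowered. The methods considered may be randomized, and they may evaluate at infeasible points.

We use the following result of Carmon, Duchi, Hinder and Sidford [9, Theorem 2]. Consider functions $f$ on spaces of unrestricted dimension, with $L_p$-Lipschitz $p$th derivative and $f(0)-\inf f\le\Delta$. In the worst case, a randomized method needs at least $c_p\Delta L_p^{1/p}\varepsilon^{-(p+1)/p}$ derivative queries to visit a point with $\|\nabla f\|\le\varepsilon$ with probability $1/2$. Here $c_p>0$ depends only on $p$.

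**Theorem 5.1** Optimality. *Let $s=0$, and fix $m,r,p,L_p,\Delta,\varepsilon,\delta$. Suppose that a method makes at most $Q$ evaluations and returns an $(\varepsilon,\delta)$-Fritz John point with probability at least $1/2$, for each $n$ and each problem that satisfies Assumptions 1 and 2 with $\sigma_{\max}/\sigma_{\min}\le(1+\Delta/\delta)^3$. Then:*

(i) *$Q+1\ge c_p'\,\Delta L_p^{1/p}\varepsilon^{-(p+1)/p}$, where $c_p'>0$ depends only on $p$.*

(ii) *If $p\ge2$, $m\ge4$, $r\ge2$ and $\Delta/\delta$ exceeds an absolute constant, then $Q+1\ge c\,\Delta/\delta$ with an absolute constant $c>0$.*

*Under the conditions of* (ii), *the bound* (16) *is therefore optimal on this class, up to a factor depending only on $m$, $r$ and $p$.*

*Proof* For (i), take $g_i\equiv-2\delta$. Then (2) forces $\lambda_0\ge1/2$ and $\|\nabla f(x)\|\le2\varepsilon$. Count the output as one more query and apply the quoted result.

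For (ii) it suffices to treat $m=4$ and $r=2$, since unused index coordinates and copies of constraints can be added. We take $n=4$ and write $x=(x_1,x')$, $y=(y_1,y')$ with $x',y'\in\mathbb R^3$. The feasible set will lie in a thin tube around a random walk.

*The instances.* Let $T$ be a large integer, and let $\xi_1,\dots,\xi_T$ be independent and uniformly distributed on $\{-1,1\}^3$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth function $\chi:\mathbb R^3\to[-1,1]$ with $\chi(0)=-1$, with $\chi(u)=1$ for $\|u\|\ge1$, and with $0$ as a regular value. Put

$$z(t)=\sum_{k=1}^T\beta(t-k+1)\,\xi_k,\qquad \psi(y)=\chi(y'-z(y_1)).$$

There is an absolute constant $D\ge1$ with $\|\nabla^2\psi\|\le D$. Let $R=3T$, let $B$ be the ball of radius $R+2$ about the origin, and define

$$f(x)=-x_1,\qquad g_1(x,y)=\psi(y)-D\|x-y\|^2,\qquad g_2(x,y)=\frac{\|x\|^2-R^2}{2R}.$$

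The function $g_1(x,\cdot)$ is strongly concave with modulus $D$. All functions have degree at most two in $x$, so Assumption 2(i) holds for every $p\ge2$ and every $L_p$.

Since $\psi(0)=-1$ and $\nabla\psi(0)=0$, the point $x^0=0$ satisfies Assumption 2(iii) with $\sigma_{\min}=1$. On the feasible set, the slacks are $O(T^2)$ and $f\ge-3T$. Each feasible $x$ satisfies $\psi(x)=g_1(x,x)\le0$, and hence

$$\|x'-z(x_1)\|<1.\tag{17}$$

*Location of the Fritz John points.* Let $x$ be feasible with $x_1\le T$. We claim that there are absolute constants $c_0,C_0>0$ and a vector $d$ with

$$\|d\|\le C_0,\qquad \nabla f^Td\le-c_0,\qquad \nabla_xg_i(x,y)^Td\le-c_0+C_0\,\sigma_i(x,y)\tag{18}$$

for $i=1,2$ and all $y\in B$.

Let $y^*$ maximize $g_1(x,\cdot)$ over $\mathbb R^4$. Then $D\|x-y^*\|^2\le2$, so $y^*\in B$, and $\nabla\psi(y^*)=2D(y^*-x)$. Put

$$u=(y^*)'-z(y_1^*),\qquad d=\big(1,\ \dot z(y_1^*)-\nabla\chi(u)\big).$$

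The norm of $d$ is bounded by an absolute constant. We have $\nabla f^Td=-1$ and $\nabla\psi(y^*)^Td=-\|\nabla\chi(u)\|^2$. The smallest slack is

$$\sigma^*=\sigma_1(x,y^*)=-\chi(u)+\frac{\|\nabla\psi(y^*)\|^2}{4D}\ge0.$$

Since $\|\nabla\psi(y^*)\|$ is at most a constant multiple of $\|\nabla\chi(u)\|$, the number $|\chi(u)|$ is at most a constant multiple of $\sigma^*+\|\nabla\chi(u)\|^2$. On the other hand, $|\chi|+\|\nabla\chi\|^2$ has a positive lower bound on $\mathbb R^3$. It follows that

$$\sigma^*+\|\nabla\chi(u)\|^2\ge2c_0$$

for some absolute constant $c_0\in(0,1/2]$. From $\nabla_xg_1(x,y)=\nabla\psi(y^*)+2D(y-y^*)$ we obtain

$$\nabla_xg_1(x,y)^Td\le-2c_0+\sigma^*+2D\|d\|\,\|y-y^*\|\le-c_0+\sigma^*+\frac{D^2\|d\|^2}{c_0}\|y-y^*\|^2.$$

As $\sigma_1(x,y)\ge\sigma^*+\frac D2\|y-y^*\|^2$, this proves (18) for $i=1$.

If $\|x\|\le R-1$, then $\sigma_2\ge1/2$ and $\|\nabla_xg_2\|\le1$, so (18) holds for $i=2$ with $C_0$ large enough. Otherwise (17) and $x_1\le T$ imply $x_1<2-R$ and $\|x'\|<1$. In that case $\nabla_xg_2^Td=x^Td/R\le-1/2$ for large $T$. The claim is proved.

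Put $\varepsilon_0=c_0/(3C_0)$. If $x$ were an $(\varepsilon_0,\varepsilon_0)$-Fritz John point, summing (18) with its weights would give $-C_0\varepsilon_0\le-c_0+C_0\varepsilon_0$, which is false. Hence every such point satisfies (17) and $x_1>T$.

*The cost of reaching the end of the tube.* By averaging over the random choices of the method, we may assume that it is deterministic and succeeds with probability at least $1/2$ over $\xi$. Only the evaluations of $g_1$ carry information on $\xi$. Treat the output $x$ as a last query at the index $y=x$. Call $y$ a *hit* for $\xi$ if $\|y'-z(y_1)\|\le1$. At any other index, $\psi(y)=1$.

Choose $k$ uniformly from $\{0,\dots,T-1\}$, independently of $\xi$. Let $\bar\xi$ agree with $\xi$ in its first $k$ entries and have fresh independent entries afterwards. Call a query *critical* if $y_1>k$ and $y$ is a hit for $\xi$ or for $\bar\xi$. Other queries receive the same answer in both instances. If the run on $\xi$ succeeds, it contains a critical query, and the first such query belongs to both runs. The pair $(\xi,\bar\xi)$ is exchangeable given $k$, so

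$$\tfrac12\le2\Pr\{\text{some query of the run on }\xi\text{ has } y_1>k\text{ and is a hit for }\bar\xi\}.\tag{19}$$

Fix $\xi$ and one query $y$ of its run, and put $j=\min\{\lceil y_1\rceil,T\}$. If $y_1>k$ and $y$ is a hit for $\bar\xi$, then $j>k$ and

$$\|y'-(\bar\xi_1+\dots+\bar\xi_j)\|\le1+\sqrt3.$$

The three coordinates of the walk are independent simple random walks. Given $k$, this event therefore has probability at most $C(j-k)^{-3/2}$, with $C$ absolute. These bounds are summable over $k<j$, so their average over $k$ is $O(1/T)$. There are at most $Q+1$ queries, and (19) shows that $Q+1$ is at least a constant multiple of $T$.

*Scaling.* Replace each defining function $h(x,y)$ by $(\delta/\varepsilon_0)\,h(\varepsilon x/\delta,y)$. The $(\varepsilon,\delta)$-Fritz John points of the scaled problem correspond to the $(\varepsilon_0,\varepsilon_0)$-Fritz John points of the original one. With $T=\lfloor\varepsilon_0\Delta/(3\delta)\rfloor$, the objective can decrease by at most $\Delta$. The slack ratio remains $O(T^2)$, which is admissible for large $\Delta/\delta$. This proves (ii). □

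The proof of (ii) remains valid if an evaluation reveals the whole function $g_i(\cdot,y)$ and all its derivatives with respect to $y$. The term $\Delta/\delta$ thus measures the cost of locating the relevant indices.

## 6 Consequence for Generalized Semi-Infinite Programming

We return to moving index sets. An evaluation of $g_i$ now also returns the corresponding derivatives of $v$. Following [23, 24], we treat the multipliers in (1) as decision variables:

$$\text{(LSIP)}\qquad \min_{x,\gamma^1,\dots,\gamma^r} f(x),\quad\text{s.t.}\quad \mathcal L_i(x,y,\gamma^i)\le0\ \text{ for all } y\in B,\quad \gamma^i\ge0,\quad i\in I.$$

This problem has the fixed index set $B$. By (1), the $x$-part of a feasible point of LSIP is feasible for GSIP, and the same is true for Slater points.

**Assumption 3** There are positive constants $G,\kappa,\Delta$ and an open convex set $X$, containing the closed unit ball around each point of $M_0$, with the following properties.

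(i) We have $f(x^0)-f\le\Delta$ on $M_0$, and the $p$th derivative of $f$ is $G$-Lipschitz on $X$.

(ii) The derivatives of $g_i$ and $v_l$ with respect to $x$ of orders $0,\dots,p+1$ exist and are bounded by $G$ on $X\times B$.

(iii) For each $x\in M_0$ there is a $y\in B$ with $v_l(x,y)\le-\kappa$ for all $l$.

By compactness, this assumption holds if $M_0$ is bounded, the data are of class $C^{p+1}$, and each $Y(x)$ has a Slater point.

We take a Slater point $(x^0,\gamma^0)$ of LSIP as given. Every Slater point $x^0$ of GSIP extends to one: by strong duality, it suffices to increase optimal lower level multipliers slightly. This preparation does not depend on the tolerance.

**Definition 6.1** A point $x$ is an *averaged $\varepsilon$-Fritz John point* of GSIP if there are $\gamma^i$ such that $(x,\gamma^1,\dots,\gamma^r)$ is feasible for LSIP, finitely many $y^{ij}\in B$, and weights $\lambda_0,\lambda_{ij}\ge0$ with sum one, satisfying

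$$\Big\|\lambda_0\nabla f(x)+\sum_{i,j}\lambda_{ij}\nabla_x\mathcal L_i(x,y^{ij},\gamma^i)\Big\|\le\varepsilon,\tag{20}$$

$$\sum_j\lambda_{ij}v_l(x,y^{ij})\le\varepsilon\ \text{ for all } i,l,\qquad -\sum_{i,j}\lambda_{ij}g_i(x,y^{ij})\le\varepsilon.\tag{21}$$

It is a *classical $\varepsilon$-Fritz John point* if this holds with a single index $y^i$, of weight $\lambda_i$, for each $i$.

For $\varepsilon=0$, the classical conditions say that each $y^i$ with $\lambda_i>0$ belongs to $Y(x)$, is active, and has $\gamma^i$ as a lower level multiplier. Then (20) is the Fritz John condition for GSIP from [27].

**Theorem 6.1** Moving Index Sets. *Let Assumptions 1 and 3 hold, let a Slater point $(x^0,\gamma^0)$ of LSIP be given, and let $0<\varepsilon\le1$. An averaged $\varepsilon$-Fritz John point can be found with at most $C\varepsilon^{-(p+1)/p}$ evaluations, all at Slater points of GSIP. The same is true for a classical $\varepsilon$-Fritz John point in each of the following cases:*

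(a) *$p=1$.*

(b) *$p=2$, and the Hessians $\nabla^2_{xx}g_i(x,\cdot)$ and $\nabla^2_{xx}v_l(x,\cdot)$ have $G$-Lipschitz derivatives on $B$ for all $x\in X$.*

(c) *$p$ is arbitrary, and $\nabla_xg_i$ and $\nabla_xv_l$ are affine in $y$.*

*The constant $C$ depends only on $m,r,s,p,B,G,\kappa,\Delta$ and the smallest slack of $(x^0,\gamma^0)$. For unrestricted $n$, the exponent cannot be lowered.*

*Proof* Below, $C$ denotes various constants with the stated dependence. It suffices to treat small $\varepsilon$ and to reach the tolerance $C\varepsilon$, because $\varepsilon$ can then be rescaled.

Let $\rho=\max_{y\in B}\|y\|$. In LSIP, replace $\mathcal L_i$ by the overestimator

$$\mathcal L_i^\varepsilon=\mathcal L_i+\varepsilon(\rho^2-\|y\|^2).$$

For small $\varepsilon$, the starting point keeps half of its slack. We apply Algorithm 1 to this problem with $\delta=\varepsilon^{(p+1)/p}$, treating the sign conditions as constraints that are constant in $y$.

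At a feasible point with $f(x)\le f(x^0)$, the index from Assumption 3(iii) gives $\|\gamma^i\|_1\le G/\kappa$. Hence Assumption 2 holds on the set of all $(x,\gamma)$ with $x\in X$ and $\|\gamma^i\|_1<G/\kappa+1$, with constants independent of $\varepsilon$ and $n$.

Concavity in $y$ requires $\gamma^i\ge0$, but Sect. 4 uses concavity only at points of the path. The sign constraints coincide with their models, so (14) keeps all $\gamma^i$ positive there. Theorem 4.1 therefore applies and gives the evaluation bound.

*The averaged conditions.* Let $\lambda_0,\lambda_{ij}$ be the returned weights, and let $\mu_{il}$ be the weights of the sign constraints. Put $V_{il}=\sum_j\lambda_{ij}v_l(x,y^{ij})$. The $x$-part of the gradient condition in (2) is (20). Its $\gamma$-part and the complementarity condition give

$$|V_{il}+\mu_{il}|\le\varepsilon,\qquad -\sum_{i,j}\lambda_{ij}\mathcal L_i^\varepsilon(x,y^{ij},\gamma^i)+\sum_{i,l}\mu_{il}\gamma^i_l\le\delta.\tag{22}$$

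Thus $V_{il}\le\varepsilon$, and

$$-\sum_{i,j}\lambda_{ij}g_i(x,y^{ij})\le-\sum_{i,j}\lambda_{ij}\mathcal L_i^\varepsilon(x,y^{ij},\gamma^i)+\varepsilon\rho^2+\sum_{i,l}\gamma^i_l(\mu_{il}+\varepsilon)\le C\varepsilon.$$

For $\Lambda=\lambda_0+\sum_{i,j}\lambda_{ij}$, (22) yields $1-\Lambda=\sum_{i,l}\mu_{il}\le rs\varepsilon+sG\Lambda$. So $\Lambda\ge1/(2+2sG)$ for small $\varepsilon$. Dividing the weights by $\Lambda$ gives (20) and (21) with tolerance $C\varepsilon$.

*The classical conditions.* With the normalized weights, put $\lambda_i=\sum_j\lambda_{ij}$. Let $y^i$ be the weighted mean of the $y^{ij}$, chosen arbitrarily in $B$ if $\lambda_i=0$. By Assumption 1, (21) remains true when the indices are replaced by their means. The vector in (20) changes by $\nabla J(x)$, where

$$J(w)=\sum_{i,j}\lambda_{ij}\big(\mathcal L_i(w,y^i,\gamma^i)-\mathcal L_i(w,y^{ij},\gamma^i)\big).$$

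In case (c), $\nabla J(x)=0$ and we are done.

In general, Jensen's inequality gives $J(w)\ge0$ for all $w$. Put $W=\sum_{i,j}\lambda_{ij}\|y^{ij}-y^i\|^2$. The corresponding Jensen gap of the functions $\mathcal L_i^\varepsilon$ is $J+\varepsilon W$. Since $\mathcal L_i^\varepsilon(x,y^i,\gamma^i)\le0$, (22) implies

$$J(x)+\varepsilon W\le C\delta.\tag{23}$$

We now use the argument of Glaeser's inequality [28]. Let $H_J$ bound $\|\nabla^2J\|$ on the unit ball around $x$. A Taylor expansion of $J\ge0$ in the direction $-\nabla J(x)$ gives

$$\|\nabla J(x)\|\le\frac{J(x)}t+\frac{H_Jt}2,\qquad 0<t\le1.\tag{24}$$

Take $t=\varepsilon^{1/p}$. By (23), the first term is at most $C\varepsilon$. In case (a), $H_J\le C$ and $t=\varepsilon$. In case (b), expand $\nabla^2_{xx}\mathcal L_i$ in $y$ around $y^i$. The linear terms cancel, so $H_J\le CW\le C\varepsilon^{1/2}$ by (23), while $t=\varepsilon^{1/2}$. In both cases $\|\nabla J(x)\|\le C\varepsilon$.

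*Optimality.* For $g_i\equiv-1$ and $v_l\equiv-1$, conditions (20) and (21) with $\varepsilon\le1/2$ imply $\|\nabla f(x)\|\le2\varepsilon$. The result of [9] quoted in Sect. 5 applies. □

The distinction between the two notions disappears in the limit.

**Corollary 6.1** *Under Assumptions 1 and 3, let the method of Theorem 6.1 be run from a fixed Slater point of LSIP with tolerances tending to zero. Then each accumulation point of its outputs is a classical $0$-Fritz John point of GSIP.*

*Proof* The bound $H_J\le C$ holds for every $p$. With $t=\sqrt\varepsilon$ in (24), each output is thus a classical $C\sqrt\varepsilon$-Fritz John point. The indices, multipliers and weights lie in compact sets. The gradients with respect to $x$ are jointly continuous in $(x,y)$, since by Assumption 3(ii) they are locally uniform limits of difference quotients. Hence we may pass to the limit along a subsequence. □

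No uniqueness of lower level solutions or multipliers, strict complementarity, or second order condition enters these results.

## 7 Concluding Remarks and Open Questions

For a fixed index set of fixed dimension, and under Assumptions 1 and 2, exact feasibility does not raise the order of the evaluation complexity as long as $\delta\ge\varepsilon^{(p+1)/p}$. For smaller $\delta$, in the range of Theorem 5.1(ii), the cost has order $1/\delta$. Under the correspondence $\delta=s\tau^2$ with the gap of [1], this is the order $\tau^{-2}$.

All our upper bounds start from a Slater point. If none is known, one may proceed in two phases as in [1] and first minimize a common upper bound of the constraints. That auxiliary problem has obvious Slater points. Like any local method, the first phase can stop at a stationary point of the violation.

Three questions remain. First, our nets have $(m+1)^{O(m)}$ points and are far too large for computation as they stand. We do not know whether the dependence on $m$ can be made polynomial while the bound stays independent of $n$. Second, the lower bound of order $1/\delta$ uses a transient random walk, and we have not determined the dependence on $\delta$ for $m\le3$. Third, for moving index sets and $p\ge3$, we reach the optimal exponent for the classical conditions only in case (c) of Theorem 6.1. Whether it can be reached for general smooth data is not settled here.
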